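\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[ruled,linesnumbered]{algorithm2e}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem,style=definition]{definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\move}{\mathrm{move}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\gain}{\mathrm{gain}}

\title{Connected $k$-Median with Non-disjoint Clusters\\ by Greedy Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the connected $k$-median problem with non-disjoint clusters, a set of $n$
points carries both a metric and an unrelated graph. The task is to cover the
points by $k$ clusters that are connected in the graph and have small
$k$-median cost in the metric. Eube, Luo, Reineccius, R\"oglin and Schmidt
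obtained an $O(k^2\log n)$-approximation by rounding a cut-based linear program
in several stages.

We give a short, self-contained proof of their theorem. We replace the metric
by an ultrametric on at most $2k$ locations, start with singleton clusters, and
merge them greedily until at most $k$ remain. The analysis takes three lemmas
and uses no cuts or flows. A refinement of the merging step also gives a
randomized $O(\log^2 n)$-approximation with $k$ clusters.
\end{abstract}

\section{Introduction}

The $k$-median problem asks for $k$ centers in a metric space that minimize the
total distance from the points to their centers. It has constant-factor
approximation algorithms, the first of which is due to Charikar et
al.~\cite{CGTS}. Side constraints on the clusters can make it much harder.

The constraint considered here is \emph{connectivity}: the points are also the
vertices of a graph, and each cluster must be connected in it. Ge et
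al.~\cite{Ge} used this constraint with the $k$-center objective to cluster
data that have both attributes and relationships. Drexler et
al.~\cite{Drexler} approximated that problem within $O(\log^2k)$ for disjoint
clusters and within $2$ for overlapping ones. With the $k$-median objective the
constraint arises in districting~\cite{Validi}, and Gupta et al.~\cite{Gupta}
studied its approximability for $k=2$.

Eube et al.~\cite{Eube} treated general $k$ and general graphs. They showed
that for disjoint clusters no $O(n^{1-\epsilon})$-approximation exists unless
$\mathrm{P}=\mathrm{NP}$, and therefore turned to the following variant. We
call a vertex set \emph{connected} if it is nonempty and induces a connected
subgraph.

\begin{definition}[Non-disjoint Connected $k$-Median Problem]
The input is an undirected graph $G=(V,E)$ on $n$ vertices, a metric $d$ on
$V$, and a positive integer $k\le n$. A solution consists of connected sets
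$V_1,\dots,V_k$ whose union is $V$, with distinct centers $c_i\in V_i$. Its
cost, which is to be minimized, is $\sum_{i=1}^k\sum_{v\in V_i}d(v,c_i)$.
\end{definition}

Thus a vertex pays once for each cluster that contains it. Eube et al.\ proved
that this variant is $\Omega(\log n)$-hard to approximate, and their main
theorem is an $O(k^2\log n)$-approximation. More recently, Chatterjee, Rezvan
and Vakilian~\cite{CRV} obtained the factor $O(\log^2n)$ from a configuration
LP. Their solution has $O(k\log n)$ clusters, so it does not imply that
theorem. As far as we know, the original proof is the only one.

That proof takes about twenty lemmas, because it must preserve fractional
connectivity while it moves fractional centers. It shifts the openings of an LP
solution according to marginal values of minimum vertex cuts, finds
replacements for half-open centers by a potential argument, and removes odd
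cycles from the replacement graph. It then calls the node-weighted Steiner tree
algorithm of Klein and Ravi~\cite{KR}, using the LP-relative guarantee of Guha
et al.~\cite{GMNS}. This suggests a question.
\begin{quote}
Can the same guarantee be reached while keeping every cluster integral and
connected throughout?
\end{quote}

\subsection{Our results}

We show that it can, and obtain a new proof of the main theorem of~\cite{Eube}.

\begin{restatable}[Eube et al.]{theorem}{MainTheorem}\label{thm:main}
The non-disjoint connected $k$-median problem can be approximated within a
factor of $O(k^2\log n)$ in deterministic polynomial time.
\end{restatable}

Our algorithm repeatedly joins several clusters by paths and gives them a
common center. The danger is that a vertex changes its center many times, and
each use of the triangle inequality may double its cost. Our main observation
(Lemma~\ref{lem:move}) is that in an ultrametric the loss is only additive. Any
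cluster can be moved to the center of some optimal cluster that it meets, and
each of its vertices pays at most its own optimal cost for this. Passing to an
ultrametric loses a factor $O(k)$, overlaps lose another $O(k)$, and the greedy
choice loses $O(\log n)$.

The other ingredients are known, and we prove what we need of them. The greedy
rule and the splitting of a tree into spiders are due to Klein and
Ravi~\cite{KR}. Lemma~\ref{lem:sites} is the filtering argument of Lin and
Vitter~\cite{LV}; see also~\cite{CGTS}. Moving the points to an unconstrained
solution and replacing the metric on it by a tree was used for capacitated
$k$-median by Adamczyk et al.~\cite{Adamczyk}. Charging each step against the
number of surplus clusters follows the analysis of the reverse greedy algorithm
by Chrobak, Kenyon and Young~\cite{CKY}.

With one more lemma and a standard tree embedding, the method gives the factor
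of~\cite{CRV} without additional clusters.

\begin{restatable}{theorem}{ExtraTheorem}\label{thm:extra}
The non-disjoint connected $k$-median problem has a deterministic
$O(\log n)$-approximation if $d$ is an ultrametric, and a randomized
approximation with expected factor $O(\log^2n)$ for every metric. Both run in
polynomial time.
\end{restatable}

\subsection{Outline}

Section~\ref{sec:main} contains the entire proof of Theorem~\ref{thm:main}. We
construct the ultrametric in Section~\ref{sec:metric}, merge clusters in
Section~\ref{sec:merge}, and choose their centers in Section~\ref{sec:centers}.
Appendix~\ref{sec:extra} proves Theorem~\ref{thm:extra} and is not needed for
Theorem~\ref{thm:main}.

\section{Non-disjoint Connected $k$-Median Problem}\label{sec:main}

We assume that $G$ has at most $k$ components, since otherwise there is no
solution. For the analysis, fix an optimal solution with clusters
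$V_1,\dots,V_k$, centers $c_1,\dots,c_k$ and cost $\OPT$. We write
$H_j=\sum_{t=1}^j1/t$.

\subsection{Simplifying the Metric}\label{sec:metric}

The first step of the algorithm ignores $G$. It finds a few locations that are
close to the points on average.

\begin{lemma}[Lin and Vitter]\label{lem:sites}
A set $F\subseteq V$ with $|F|\le2k$ and $\sum_{v\in V}d(v,F)\le4\,\OPT$ can be
computed in polynomial time.
\end{lemma}

\begin{proof}
Solve the ordinary $k$-median LP: minimize $\sum_vp_v$, where
$p_v=\sum_cd(v,c)x_{vc}$, subject to $\sum_cx_{vc}=1$, $0\le x_{vc}\le y_c$ and
$\sum_cy_c\le k$. Its value is at most $\OPT$. Starting from $F=\emptyset$,
scan the points by nondecreasing $p_v$, and add $v$ to $F$ unless $F$ already
has a point within distance $4p_v$ of $v$. This gives the cost bound. The balls
$\{c: d(f,c)\le2p_f\}$ for $f\in F$ are pairwise disjoint, and each has
$y$-mass at least $1/2$ by Markov's inequality. Hence $|F|\le2k$.
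\end{proof}

This is our only use of linear programming. Any constant-factor algorithm for
ordinary $k$-median would serve as well.

We call the points of $F$ \emph{sites}, and let $\pi(v)$ be a site closest to
$v$. For $u,v\in V$, let $\delta(u,v)$ be the least $t\ge0$ such that some
sequence of sites leads from $\pi(u)$ to $\pi(v)$ in steps of $d$-length at
most $t$. This is the classical single-linkage distance, and it can be read off
a minimum spanning tree of $(F,d)$. It is symmetric, and concatenating
sequences gives the ultrametric inequality
\begin{equation}\label{eq:ultra}
\delta(u,v)\le\max\{\delta(u,x),\delta(x,v)\}\qquad(u,v,x\in V).
\end{equation}
A sequence need not repeat a site, so fewer than $2k$ steps suffice, and
\begin{equation}\label{eq:back}
d(v,f)\le d(v,F)+2k\,\delta(v,f)\qquad(v\in V,\ f\in F).
\end{equation}

Next we measure the optimal solution in $\delta$. Let $f_i=\pi(c_i)$. Since
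$d(c_i,f_i)\le d(c_i,\pi(v))$, every $v\in V$ satisfies
\begin{equation}\label{eq:forth}
\delta(v,f_i)\le d(\pi(v),f_i)\le2d(\pi(v),c_i)\le2d(v,F)+2d(v,c_i).
\end{equation}
For $S\subseteq V$ and $f\in F$, define
\[
w(S,f)=\sum_{v\in S}\delta(v,f),\qquad
\rho(v)=\min_{i:\,v\in V_i}\delta(v,f_i),\qquad
\rho(S)=\sum_{v\in S}\rho(v).
\]
By~\eqref{eq:forth} and Lemma~\ref{lem:sites} we have
$\sum_iw(V_i,f_i)\le(8k+2)\,\OPT$ and $\rho(V)\le10\,\OPT$. Therefore
\begin{equation}\label{eq:B}
B:=\sum_{i=1}^kw(V_i,f_i)+2k\,\rho(V)\le30k\,\OPT.
\end{equation}

The following lemma is the reason for working with $\delta$.

\begin{lemma}\label{lem:move}
For every nonempty $A\subseteq V$ and every site $z$, there is an index $i$
such that $V_i$ meets $A$ and
$\delta(v,f_i)\le\delta(v,z)+\rho(v)$ for all $v\in A$.
\end{lemma}

\begin{proof}
Among the indices $i$ for which $V_i$ meets $A$, take one that minimizes
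$\delta(z,f_i)$. Given $v\in A$, choose $j$ with $v\in V_j$ and
$\delta(v,f_j)=\rho(v)$. Then $V_j$ meets $A$, so
$\delta(z,f_i)\le\delta(z,f_j)\le\max\{\delta(v,z),\rho(v)\}$
by~\eqref{eq:ultra}. Using~\eqref{eq:ultra} again,
\[
\delta(v,f_i)\le\max\{\delta(v,z),\delta(z,f_i)\}
\le\max\{\delta(v,z),\rho(v)\}.\qedhere
\]
\end{proof}

\subsection{Merging Clusters}\label{sec:merge}

A \emph{piece} is a connected set $A$ together with a site $z_A$, which need
not lie in $A$. A \emph{cover} is a list of pieces whose union is $V$. Its
\emph{weight} is $\sum_Aw(A,z_A)$. If it has $m$ pieces, its \emph{excess} is
$e=\max\{m-k,0\}$. We reduce the excess by the following operation.

\begin{definition}[Spiders]
A \emph{spider} $(f,h,\mathcal Q)$ consists of a site $f$, a vertex $h$, and a
collection $\mathcal Q$ of at least two pieces of the cover, all reachable from
$h$ in $G$. The \emph{leg} to $A\in\mathcal Q$ is a path $P$ from $h$ to a
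vertex of $A$ that minimizes $w(P\setminus\{h\},f)$. This minimum is denoted by
$\ell_f(h,A)$. To \emph{merge} the spider is to replace the pieces of
$\mathcal Q$ by a single piece with site $f$, namely the union of these pieces
and their legs.
\end{definition}

Let $\move(A,f)=w(A,f)-w(A,z_A)$, which may be negative. Merging a spider
produces a cover, raises the weight by at most
\[
\price(f,h,\mathcal Q)=\delta(h,f)
+\sum_{A\in\mathcal Q}\bigl(\ell_f(h,A)+\move(A,f)\bigr),
\]
and lowers the excess by $\gain(f,h,\mathcal Q)=\min\{|\mathcal Q|-1,\,e\}$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Greedy merging}\label{alg:greedy}
Start with one piece $\{v\}$ with site $\pi(v)$ for each $v\in V$\;
\While{there are more than $k$ pieces}{
  \eIf{two pieces intersect and have the same site}{
    replace them by their union, keeping the site\;
  }{
    merge a spider that minimizes $\price/\gain$\;
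  }
}
\end{algorithm}
\medskip

A best spider can be found in polynomial time, because the gain depends only on
$|\mathcal Q|$. For each $f$ and $h$, compute the legs by a shortest path
algorithm, sort the reachable pieces by $\ell_f(h,A)+\move(A,f)$, and try every
prefix of length at least two. We now show that a cheap spider exists whenever
the algorithm asks for one.

\begin{lemma}\label{lem:spider}
Suppose that a cover has excess $e>0$ and that pieces with the same site are
disjoint. Then there is a spider with $\price/\gain\le2B/e$.
\end{lemma}

\begin{proof}
Take a rooted spanning tree $T_i$ of each $G[V_i]$, and regard these as $k$
separate trees. For each piece $A$, apply Lemma~\ref{lem:move} with $z=z_A$.
The resulting index $i$ satisfies $\move(A,f_i)\le\rho(A)$. Put a token for $A$
on a vertex of $T_i$ that lies in $A$. There are $k+e$ tokens, and several may
share a vertex.

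Repeat the following while some tree $T_i$ carries at least two tokens. Let $h$
be a deepest vertex of $T_i$ whose subtree $U$ carries at least two tokens, and
let $\mathcal Q$ consist of the pieces whose tokens lie in $U$. Record the
spider $(f_i,h,\mathcal Q)$, and delete $U$ and its tokens from $T_i$. By the
choice of $h$, the subtree of each child of $h$ carried at most one token. So
the paths in $U$ from $h$ to the tokens are disjoint apart from $h$, and
\[
\price(f_i,h,\mathcal Q)\le w(U,f_i)+\sum_{A\in\mathcal Q}\rho(A).
\]

We sum this over the recorded spiders. The subtrees deleted from $T_i$ are
disjoint, and each piece is used at most once. By hypothesis each vertex lies
in at most $|F|\le2k$ pieces. Hence the prices sum to at most
$\sum_iw(V_i,f_i)+2k\,\rho(V)=B$.

At most one token remains in each tree, so the sizes $|\mathcal Q|$ sum to at
least $e$. Either some recorded spider has gain $e$, or each has gain
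$|\mathcal Q|-1\ge|\mathcal Q|/2$. In both cases the gains sum to at least
$e/2$, and the lemma follows by averaging.
\end{proof}

\subsection{Choosing Centers}\label{sec:centers}

It remains to add up the prices and to replace the site of each piece by a
center inside the piece.

\MainTheorem*

\begin{proof}
Compute $F$ and $\delta$, and run Algorithm~\ref{alg:greedy}. Each iteration
reduces the number of pieces, so the running time is polynomial. The initial
weight is $0$, and uniting two pieces with the same site does not raise it. By
Lemma~\ref{lem:spider}, a merge that lowers the excess from $e$ to $e'$ raises
the weight by at most $2B(e-e')/e\le2B(H_e-H_{e'})$. By~\eqref{eq:B}, the final
cover therefore has weight at most $2BH_n\le60kH_n\,\OPT$.

Give each final piece $A$ the center $c_A\in A$ that is closest to $z_A$ in
$d$. For $v\in A$, the triangle inequality and~\eqref{eq:back} give
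\[
d(v,c_A)\le2d(v,z_A)\le2d(v,F)+4k\,\delta(v,z_A).
\]
There are at most $k$ pieces, so the total cost is at most
\[
2k\sum_{v\in V}d(v,F)+4k\cdot60kH_n\,\OPT\le(8k+240k^2H_n)\,\OPT.
\]
To obtain exactly $k$ distinct centers, unite any clusters that have the same
center, and then add singleton clusters at vertices that are not yet centers.
Both operations keep the clusters connected, and neither raises the cost.
\end{proof}

\appendix

\section{Removing the Dependence on $k$}\label{sec:extra}

Suppose that $d$ is itself an ultrametric. We then take $F=V$, $\delta=d$ and
$f_i=c_i$. Lemma~\ref{lem:move} still holds, since it uses
only~\eqref{eq:ultra}. To avoid the loss from overlaps, we let each vertex pay
for moving only one of its pieces.

In a given cover, choose as the \emph{owner} of $v$ a piece $A\ni v$ that
minimizes $\delta(v,z_A)$. Let $O_A$ be the set of vertices owned by $A$. In
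the price of a spider we now use
\[
\move(A,f)=\sum_{v\in O_A}\max\{0,\ \delta(v,f)-\delta(v,z_A)\}.
\]
The index $i$ given by Lemma~\ref{lem:move} satisfies
$\move(A,f_i)\le\rho(O_A)$, and the sets $O_A$ are disjoint. So the proof of
Lemma~\ref{lem:spider}, with $\rho(O_A)$ in place of $\rho(A)$, gives that
lemma with $B$ replaced by $\sum_iw(V_i,f_i)+\rho(V)\le2\,\OPT$. We need a way
of merging that respects the new price.

\begin{lemma}\label{lem:owner}
Given a cover and a spider $(f,h,\mathcal Q)$, one can compute in polynomial
time a cover with $|\mathcal Q|-1$ fewer pieces whose weight is larger by at
most the new price of the spider.
\end{lemma}

\begin{proof}
Let $X$ be the union of the legs, so that
$w(X,f)\le\delta(h,f)+\sum_{A\in\mathcal Q}\ell_f(h,A)$. For $A\in\mathcal Q$,
put
\[
A'=O_A\cup\{v\in A:\delta(v,f)\le\delta(v,z_A)\},\qquad
b_A(v)=\max\{\delta(v,f),\delta(v,z_A)\}.
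\]
Then $\sum_{v\in A'}b_A(v)\le w(A,z_A)+\move(A,f)$. Let
$N=X\cup\bigcup_{A\in\mathcal Q}A'$.

Delete the pieces of $\mathcal Q$. Every vertex outside $N$ is still covered by
its owner. Make the component of $G[N]$ that contains $X$ a new piece with site
$f$. Add every other component $K$ to an old piece $D\notin\mathcal Q$ that
contains a neighbor of $K$, choosing one that minimizes $\delta(z_D,f)$. By the
two bounds above, it suffices to show that $D$ exists and that
$\delta(v,z_D)\le b_A(v)$ whenever $A\in\mathcal Q$ and $v\in K\cap A'$.

Walk inside $A$ from $v$ to $X$, and let $u$ be the first vertex outside $K$.
Then $u\notin N$. Hence the owner $D'$ of $u$ is not in $\mathcal Q$, which
shows that $D$ exists, and
$\delta(u,z_{D'})\le\delta(u,z_A)<\delta(u,f)$. By~\eqref{eq:ultra}, the strict
inequality forces $\delta(u,f)\le\delta(z_A,f)$. The choice of $D$
and~\eqref{eq:ultra} now give
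\[
\delta(z_D,f)\le\delta(z_{D'},f)\le\delta(u,f)\le\delta(z_A,f)\le b_A(v).
\]
Thus $\delta(v,z_D)\le\max\{\delta(v,f),\delta(z_D,f)\}\le b_A(v)$.
\end{proof}

\ExtraTheorem*

\begin{proof}
For an ultrametric, run Algorithm~\ref{alg:greedy} with the new price and the
merge of Lemma~\ref{lem:owner}, recomputing the owners in each iteration. As in
Section~\ref{sec:centers}, the final weight is at most $4H_n\,\OPT$, and
choosing centers inside the pieces at most doubles it.

For any metric $d$ on $n$ points, Fakcharoenphol, Rao and Talwar~\cite{FRT}
show how to sample in polynomial time an ultrametric $d'\ge d$ with
$\mathbb E[d'(u,v)]\le O(\log n)\,d(u,v)$ for all $u,v$. The expected optimum
under $d'$ is then $O(\log n)\,\OPT$. Apply the first part to $d'$. The result
is feasible, and its cost under $d$ is at most its cost under $d'$.
\end{proof}

\end{document}
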